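# A Short Proof of Global Convergence for the Spectral and Hybrid MMSIS Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Malik, Mamat, Abas, Sulaiman and Sukono stated global convergence theorems for a spectral conjugate gradient method (SpMMSIS) under the strong Wolfe line search and for a hybrid method (HMMSIS) under the exact line search. This paper obtains both theorems from one observation: the norms of the search directions cannot tend to infinity. The iterates and directions therefore converge along a common subsequence, and taking limits in the line search shows that the limit point is stationary. The proof is self-contained and uses neither the Zoutendijk condition nor a case analysis of the coefficients. It gives $\liminf\|\mathbf g_k\|=0$ for every continuously differentiable function on $\mathbb R^n$ with a bounded initial level set, so the original Lipschitz assumption is not needed.**

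***Index Terms*—Spectral conjugate gradient method, hybrid conjugate gradient method, global convergence, Wolfe line search, exact line search, compactness.**

## I. Introduction

Consider the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^n}f(\mathbf x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $\mathbf g$. From a starting point $\mathbf x_0$, a conjugate gradient method computes

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad k=0,1,2,\dots \tag{2}$$

Write $\mathbf g_k=\mathbf g(\mathbf x_k)$. The first direction is $\mathbf d_0=-\mathbf g_0$, and the later ones are

$$\mathbf d_k=-\theta_k\mathbf g_k+\beta_k\mathbf d_{k-1},\qquad k\ge1. \tag{3}$$

Standard and hybrid methods take $\theta_k=1$, while spectral methods let $\theta_k$ vary.

The step length $\alpha_k$ comes from a line search. The exact line search requires

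$$f(\mathbf x_k+\alpha_k\mathbf d_k)=\min_{\alpha\ge0}f(\mathbf x_k+\alpha\mathbf d_k). \tag{4}$$

The Wolfe line search [2], with $0<\delta<\sigma<1$, requires $\alpha_k>0$ and

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k, \tag{5}$$

$$\mathbf g_{k+1}^T\mathbf d_k\ge\sigma\mathbf g_k^T\mathbf d_k. \tag{6}$$

The strong Wolfe line search replaces (6) by $|\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\mathbf g_k^T\mathbf d_k$, which implies (6). A method is called globally convergent if it stops at a stationary point or satisfies

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0, \tag{7}$$

where $\|\cdot\|$ is the Euclidean norm.

In 2006, Zhang, Zhou and Li [3] chose $\theta_k$ in the Fletcher–Reeves method so that $\mathbf g_k^T\mathbf d_k=-\|\mathbf g_k\|^2$ for every line search. Cheng [4] used this construction, written as an orthogonal projection, with the Polak–Ribière–Polyak (PRP) coefficient. Malik et al. [1] applied it to their MMSIS coefficient [5] to obtain the SpMMSIS method. They also combined the MMSIS and PRP coefficients into the HMMSIS method. Their main results, Theorems 2 and 4 of [1], assert (7) for these two methods when $f$ is smooth, the initial level set is bounded and the gradient is Lipschitz continuous near that set.

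The proofs in [1] take the customary route through the Zoutendijk condition [6], and we know of no other proof of these two theorems. Related convergence criteria for the strong Wolfe line search were given by Dai et al. [7], whose analysis also compares consecutive iterations, and by Yousif et al. [8]. Another approach modifies the method to enforce $\|\mathbf d_k\|\le\kappa\|\mathbf g_k\|$ for a constant $\kappa$. Li, Ni and Zhang [9] do so by truncating $\beta_k$, and they need no Lipschitz assumption. Mohammad et al. [10] do so by restarting.

This paper leaves the methods of [1] unchanged and uses only a bounded subsequence of directions. Such a subsequence exists because the MMSIS coefficient has a bounded numerator and the denominator $\|\mathbf d_{k-1}\|^2$, so a long direction is followed by one close to $-\mathbf g_k$. What remains is a passage to the limit. That step is the classical argument for gradient-related directions (see [11, Ch. 14], [12, Sec. 1.2] and also [9, Theorem 4.2]), and we give it in full. The contribution is the reduction of both theorems to this step.

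Section II recalls the two methods. Section III proves two lemmas common to both and then treats the spectral method. Section IV treats the hybrid method. Section V compares the argument with the earlier one, and Section VI concludes.

## II. Parameter and Coefficients

The MMSIS coefficient [1], [5] can be written as

$$\beta_k^{MMSIS}=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{\|\mathbf d_{k-1}\|^2}. \tag{8}$$

The spectral parameter and the hybrid coefficient of [1] are

$$\theta_k^{MMSIS}=1+\beta_k^{MMSIS}\frac{\mathbf g_k^T\mathbf d_{k-1}}{\|\mathbf g_k\|^2}, \tag{9}$$

$$\beta_k^{HMMSIS}=\max\left\{0,\ \mu\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\right\}, \tag{10}$$

where $\beta_k^{PRP}=\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})/\|\mathbf g_{k-1}\|^2$. In [1], $\mu=6$. Here $\mu$ may be any positive constant.

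**Algorithm 1.** *(SpMMSIS Method)*

Step 1. Choose $\mathbf x_0$ and put $k=0$.

Step 2. Stop if $\mathbf g_k=\mathbf 0$.

Step 3. Take $\mathbf d_0=-\mathbf g_0$ if $k=0$. Otherwise form $\mathbf d_k$ by (3) with $\theta_k=\theta_k^{MMSIS}$ and $\beta_k=\beta_k^{MMSIS}$.

Step 4. Choose $\alpha_k>0$ satisfying (5) and (6), for example a strong Wolfe step.

Step 5. Form $\mathbf x_{k+1}$ by (2), increase $k$ by one and return to Step 2.

**Algorithm 2.** *(HMMSIS Method)* Follow Algorithm 1, with $\theta_k=1$ and $\beta_k=\beta_k^{HMMSIS}$ in Step 3 and the exact line search (4) in Step 4.

A run that stops has found a stationary point. From now on we consider infinite runs, so $\mathbf g_k\ne\mathbf 0$ for all $k$.

The numerator in (8) lies between $0$ and $\|\mathbf g_k\|^2$, and (10) gives $0\le\beta_k^{HMMSIS}\le\mu\beta_k^{MMSIS}$. Hence, with $c=\max\{1,\mu\}$, the coefficient of either algorithm satisfies

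$$0\le\beta_k\le c\,\frac{\|\mathbf g_k\|^2}{\|\mathbf d_{k-1}\|^2}. \tag{11}$$

Nothing else about the coefficients will be used.

## III. Global Convergence Analysis of the Spectral Method

The two lemmas of this section hold for both algorithms. The first contains the sufficient descent condition.

**Lemma 1.** *The directions of Algorithms 1 and 2 satisfy*

$$\mathbf g_k^T\mathbf d_k=-\|\mathbf g_k\|^2,\qquad k\ge0, \tag{12}$$

$$\|\mathbf d_k+\mathbf g_k\|\,\|\mathbf d_{k-1}\|\le c\|\mathbf g_k\|^2,\qquad k\ge1. \tag{13}$$

*Proof:* Equation (12) is clear for $k=0$. Suppose it holds at $k-1$, so that $\mathbf d_{k-1}$ is a nonzero descent direction. Then

$$\mathbf d_k+\mathbf g_k=\beta_k\mathbf p_k,\qquad\text{where}\quad \mathbf p_k=\mathbf d_{k-1}-\frac{\mathbf g_k^T\mathbf d_{k-1}}{\|\mathbf g_k\|^2}\,\mathbf g_k.$$

For Algorithm 1 this is (3) with (9). For Algorithm 2 it is (3), because an exact step along a descent direction is positive and so gives $\mathbf g_k^T\mathbf d_{k-1}=0$.

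The vector $\mathbf p_k$ is the orthogonal projection of $\mathbf d_{k-1}$ onto $\mathbf g_k^\perp$. Thus $\mathbf g_k^T\mathbf p_k=0$, which gives (12). Also $\|\mathbf p_k\|\le\|\mathbf d_{k-1}\|$, which with (11) gives (13). ■

The convergence analysis rests on the following assumption. It is the setting of [1] without the Lipschitz condition.

**Assumption 1.** *The function $f$ is continuously differentiable on $\mathbb R^n$, and the level set $\mathcal T=\{\mathbf x:f(\mathbf x)\le f(\mathbf x_0)\}$ is bounded.*

The next lemma takes the place of the Zoutendijk condition.

**Lemma 2.** *Under Assumption 1, for either algorithm, there is an infinite index set $K$ along which $(\mathbf x_k,\mathbf d_k)$ converges to a pair $(\bar{\mathbf x},\bar{\mathbf d})$. The whole sequence $f(\mathbf x_k)$ decreases to $f(\bar{\mathbf x})$, and $\bar{\mathbf g}=\mathbf g(\bar{\mathbf x})$ satisfies*

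$$\bar{\mathbf g}^T\bar{\mathbf d}=-\|\bar{\mathbf g}\|^2. \tag{14}$$

*Proof:* By (12), both line searches decrease $f$. The iterates therefore stay in the compact set $\mathcal T$, and $\{\mathbf g_k\}$ is bounded.

If $\|\mathbf d_k\|\to\infty$, the left side of (13) would tend to infinity while the right side stayed bounded. So $\{\mathbf d_k\}$ has a bounded subsequence, and the Bolzano–Weierstrass theorem provides $K$.

The monotone sequence $f(\mathbf x_k)$ tends to $f(\bar{\mathbf x})$ along $K$, hence as a whole. Taking the limit of (12) along $K$ gives (14). ■

We can now prove Theorem 2 of [1].

**Theorem 1.** *Under Assumption 1, every infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}\|\mathbf g_k\|=0$. In particular, this holds under the strong Wolfe line search.*

*Proof:* Take $K$, $\bar{\mathbf x}$ and $\bar{\mathbf d}$ from Lemma 2. Since $\mathbf g_k\to\bar{\mathbf g}$ along $K$, it suffices to show that $\bar{\mathbf g}=\mathbf 0$. Suppose not. By (5) and (12),

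$$0<\delta\alpha_k\|\mathbf g_k\|^2\le f(\mathbf x_k)-f(\mathbf x_{k+1})\to0.$$

So along $K$ we have $\alpha_k\to0$, and therefore $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k\to\bar{\mathbf x}$. The limit of (6) along $K$ is then

$$\bar{\mathbf g}^T\bar{\mathbf d}\ge\sigma\,\bar{\mathbf g}^T\bar{\mathbf d}.$$

This is impossible, because $\sigma<1$ and $\bar{\mathbf g}^T\bar{\mathbf d}<0$ by (14). ■

## IV. Global Convergence Analysis of the Hybrid Method

The same subsequence settles the hybrid method. With $\mu=6$, the next result gives Theorem 4 of [1].

**Theorem 2.** *Under Assumption 1, for any $\mu>0$, every infinite run of Algorithm 2 satisfies $\liminf_{k\to\infty}\|\mathbf g_k\|=0$.*

*Proof:* Take $K$, $\bar{\mathbf x}$ and $\bar{\mathbf d}$ from Lemma 2, and fix $t>0$. By that lemma and (4),

$$f(\bar{\mathbf x})\le f(\mathbf x_{k+1})\le f(\mathbf x_k+t\mathbf d_k).$$

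The limit along $K$ gives $f(\bar{\mathbf x}+t\bar{\mathbf d})-f(\bar{\mathbf x})\ge0$. Dividing by $t$ and letting $t\downarrow0$, we obtain $\bar{\mathbf g}^T\bar{\mathbf d}\ge0$. By (14), $\bar{\mathbf g}=\mathbf 0$, so $\|\mathbf g_k\|\to0$ along $K$. ■

## V. Comparison With the Earlier Proofs

Each convergence proof in [1] has three ingredients:

1) a recursive estimate for $\|\mathbf d_k\|^2/(\mathbf g_k^T\mathbf d_k)^2$, obtained by squaring (3);
2) a lower bound for $\|\mathbf d_k\|$ in terms of $\|\mathbf g_k\|$;
3) the Zoutendijk condition $\sum_k(\mathbf g_k^T\mathbf d_k)^2/\|\mathbf d_k\|^2<\infty$, which is quoted there and whose proof needs a Lipschitz estimate of the decrease made by each line search.

None of these appears above. The only estimate on the directions is (13), and the only outside tools are continuity and the Bolzano–Weierstrass theorem. In exchange, the argument relies on finite dimension and gives no rate of convergence.

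The proof of Theorem 4 in [1] also separates three cases for the hybrid coefficient, and its second case has a gap. The quantity $U=36^k/\|\mathbf g_0\|^2+k/H^2$, where $H$ is an assumed lower bound for the gradient norms, is treated there as a constant. It depends on $k$, and $\sum_k1/U$ converges, so no contradiction with the Zoutendijk condition follows. That proof can be repaired by using (11) at every iteration, but it then still needs all three ingredients.

Finally, Lemma 2 needs only that $|\beta_k|\,\|\mathbf d_{k-1}\|^2$ be bounded, since this already bounds the left side of (13). Both theorems therefore hold, with the same proofs, for any coefficient with this property, provided that (9) is formed with that coefficient. One example is the coefficient $\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})/\|\mathbf d_{k-1}\|^2$ of Rivaie et al. [13], whose numerator is bounded because the iterates stay in $\mathcal T$.

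## VI. Conclusion

For a continuously differentiable function with a bounded initial level set, the SpMMSIS and HMMSIS directions have a bounded subsequence. A limit along this subsequence proves global convergence of the spectral method under the Wolfe or strong Wolfe line search, and of the hybrid method under the exact line search. This gives both convergence theorems of [1] without the Zoutendijk condition and without Lipschitz continuity of the gradient.

## References

[1] M. Malik, M. Mamat, S. S. Abas, I. M. Sulaiman, and Sukono, "Performance analysis of new spectral and hybrid conjugate gradient methods for solving unconstrained optimization problems," IAENG International Journal of Computer Science, vol. 48, no. 1, 2021.

[2] P. Wolfe, "Convergence conditions for ascent methods," SIAM Review, vol. 11, no. 2, pp. 226-235, 1969.

[3] L. Zhang, W. Zhou, and D. Li, "Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search," Numerische Mathematik, vol. 104, no. 4, pp. 561-572, 2006.

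[4] W. Cheng, "A two-term PRP-based descent method," Numerical Functional Analysis and Optimization, vol. 28, pp. 1217-1230, 2007.

[5] M. Malik, M. Mamat, S. S. Abas, I. M. Sulaiman, and Sukono, "A new coefficient of the conjugate gradient method with the sufficient descent condition and global convergence properties," Engineering Letters, vol. 28, no. 3, pp. 704-714, 2020.

[6] G. Zoutendijk, "Nonlinear programming, computational methods," Integer and Nonlinear Programming, pp. 37-86, 1970.

[7] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," SIAM Journal on Optimization, vol. 10, no. 2, pp. 345-358, 1999.

[8] O. O. O. Yousif, M. A. Y. Mohammed, M. A. Saleh, and M. K. Elbashir, "A criterion for the global convergence of conjugate gradient methods under strong Wolfe line search," Journal of King Saud University - Science, vol. 34, no. 8, art. 102281, 2022.

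[9] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," arXiv:2204.07930, 2022.

[10] H. Mohammad, M. S. Muhammad, K. Mohammed, and H. Choi, "A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration," arXiv:2612.02940, 2026.

[11] J. M. Ortega and W. C. Rheinboldt, "Iterative Solution of Nonlinear Equations in Several Variables," Academic Press, New York, 1970.

[12] D. P. Bertsekas, "Nonlinear Programming," 2nd ed., Athena Scientific, Belmont, 1999.

[13] M. Rivaie, M. Mamat, L. W. June, and I. Mohd, "A new class of nonlinear conjugate gradient coefficients with global convergence properties," Applied Mathematics and Computation, vol. 218, no. 22, pp. 11323-11332, 2012.
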